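# Meek's Conjecture and Greedy Causal Discovery for General Binary Data with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based causal discovery looks for the sparsest graph compatible with the data. For directed acyclic graphs, local search finds this graph under faithfulness, by Chickering's proof of Meek's conjecture. Whether the conjecture extends to maximal ancestral graphs, which allow latent confounders, was raised in 2005, and later algorithms have assumed that it does. We disprove it with an example on eleven variables whose true graph is a polytree. Larger moves do not repair the failure: on $p$ variables there are traps that cannot be left by steps changing $\Omega(p)$ edges at once, even if the search may climb by $\Omega(p)$ edges. We then show that a sparsity score on partial orders has no traps. From every starting point, $O(p^2)$ elementary moves lead to the truth without ever increasing the score. This gives a consistent greedy method for general binary data with arbitrary latent confounding.

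## 1 Introduction

Without parametric assumptions, many causal graphs reproduce the same observational distribution, and a standard response is to select the sparsest [17]. Deng and Aragam [6] carry this out for general binary data. They describe all compatible directed acyclic graphs (DAGs), and show that the global minimizers of a differentiable program are the sparsest ones. Their guarantee concerns global optima and presumes that no confounder is hidden. In practice, optimization is local and confounders go unmeasured.

Without confounders, local search is well understood. Meek [12] conjectured, and Chickering [3] proved, that a DAG can be turned into any DAG with a larger model by adding edges and making reversals that preserve the model. Read backwards, this says that under faithfulness a compatible but wrong equivalence class always has an edge that can be deleted. This is why greedy equivalence search and greedy permutation search are consistent.

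With latent confounders, DAGs are replaced by maximal ancestral graphs (MAGs) [18]. Zhang and Spirtes [25] found the model-preserving moves for MAGs and raised the extension of Meek's conjecture. To our knowledge it has remained open, and it has since served as a working hypothesis for greedy algorithms [1, 7].

We resolve the question and give a replacement. Our contributions are as follows.

1. Meek's conjecture is false for MAGs, even when the true graph is a polytree (Theorem 1).
2. There are spurious local optima whose basins have width and depth linear in the number of variables (Theorem 2). The excluded moves may add, delete or reorient edges arbitrarily.
3. A sparsity score on partial orders has no such traps (Theorem 3). Greedy search on it recovers the true Markov equivalence class from any initialization (Corollary 1).

## 2 Related work

**Sparsest graphs and local search for DAGs.** Raskutti and Uhler [17] identify a DAG through the sparsest ordering of its variables. Solus, Wang and Uhler [20] and Lam, Andrews and Ramsey [9] prove that greedy searches over orderings are consistent, building on [3]. Differentiable formulations began with [26] and were developed for general binary data in [6].

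**Structure learning with latent confounders.** The constraint-based algorithm FCI [24] and hybrids built on it [13] are consistent. Score-based proposals include local search over MAGs [23], local search over their equivalence classes [4, 7], and differentiable programs [2]. The closest work to ours is by Bernstein, Saeed, Squires and Uhler [1]. They associate a MAG with each partial order, prove that the sparsest such MAG is correct, and conjecture that a greedy search using model-preserving moves is consistent. The use of partial orders in Section 5, and the edge set (4), come from their construction. We score that edge set directly, without completing it to a MAG, and use different moves.

**Transformational characterizations.** Markov equivalent MAGs are connected by model-preserving changes of single edge marks [22, 25]. For chain graphs, Meek's conjecture holds under the LWF interpretation [15] and fails under the AMP interpretation [14]. These graph classes have different separation rules from MAGs.

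## 3 Preliminaries

Graphs have $p$ vertices and at most one edge per pair, either directed ($x\to y$) or bidirected ($x\leftrightarrow y$). In the latter case $x$ and $y$ are *spouses*. The *skeleton* is the set of adjacent pairs, and $s_G$ is its size. We write $\mathrm{An}_G(S)$ for the ancestors of $S$, including $S$.

A graph is *ancestral* if it has no directed cycle and no vertex is a spouse of one of its ancestors. An edge between $x$ and $z$ then has an arrowhead at $z$ exactly when $z\notin\mathrm{An}_G(x)$.

An interior vertex of a path is a *collider* if both of its path edges have an arrowhead at it, and a *non-collider* otherwise. A path is *m-connecting* given $Z$ if its non-colliders lie outside $Z$ and its colliders lie in $\mathrm{An}_G(Z)$. Vertices joined by no such path are *m-separated* by $Z$. A path $(x,z,y)$ with $x,y$ nonadjacent is an *unshielded triple*.

**Definition 1 (MAG and I-map [18]).** A MAG is an ancestral graph in which every nonadjacent pair is m-separated by some set. A MAG $H$ is an *I-map* of $G$, written $G\le H$, if every m-separation of $H$ holds in $G$. The *Markov equivalence class* $\mathcal M(G)$ consists of the MAGs with the same m-separations as $G$.

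A distribution is *faithful* to $G$ if its conditional independences are exactly the m-separations of $G$. Every MAG has a faithful, strictly positive binary distribution. To obtain one, replace each bidirected edge by a hidden common parent [18], take a generic binary distribution on the resulting DAG [11], and marginalize.

For such data, a consistent edge-penalized score asymptotically prefers I-maps to other graphs, and sparser I-maps to denser ones. Local optimality among I-maps is therefore a graphical question.

A *legitimate mark change* replaces $x\to y$ by $x\leftrightarrow y$, or conversely, so that the result is a Markov equivalent MAG [25].

**Conjecture 1 (Meek's conjecture for MAGs).** If $G\le H$, then a sequence of edge additions and legitimate mark changes transforms $G$ into $H$ through MAGs $K$ with $G\le K\le H$.

## 4 Ancestral graphs: A landscape with traps

### 4.1 A counterexample on eleven variables

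Throughout, $i\in\{1,2\}$ and $i'=3-i$. The *core* consists of three vertices $a_1,a_2,b$ and six nonempty disjoint classes $U_i,C_i,D_i$, whose members we call *leaves*. The graph $G$ is the tree with edges

$$u\leftrightarrow a_i\ \ (u\in U_i),\qquad a_i\to b,\qquad a_i\to c\ \ (c\in C_i),\qquad b\to d\ \ (d\in D_i).\tag{1}$$

In the graph $H$, all pairs are adjacent except

$$\text{pairs within }U_1\cup U_2,\qquad \{a_1,a_2\},\qquad U_i\times(\{a_{i'}\}\cup D_i\cup C_{i'}),\qquad C_i\times D_{i'}.\tag{2}$$

The directed edges of $H$ are

$$a_i\to d\ \ (d\in D_i),\qquad b\to c\ \text{ and }\ a_{i'}\to c\ \ (c\in C_i),\tag{3}$$

and its other edges are bidirected.

**Theorem 1.** *Take $|U_i|=2$ and $|C_i|=|D_i|=1$. Then $G$ and $H$ are MAGs on 11 vertices with $G\le H$, $s_G=10$ and $s_H=34$. No graph obtained by deleting one or more edges from a member of $\mathcal M(H)$ is a MAG and an I-map of $G$. Consequently, Conjecture 1 is false.*

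The two halves of $H$ hold each other in place. The vertex $a_1$ cannot become a parent of $C_1$ while it has a spurious spouse in $D_2$. That edge is needed while $b$ is not an ancestor of $D_2$. In turn, $b$ cannot become a parent of $D_2$ while it has spurious spouses in $U_2$. Those edges are needed until $a_2$ becomes an ancestor of $b$, and hence of $C_2$. This is the original obstruction with the indices exchanged.

**Remark 1.** Replacing each $u\leftrightarrow a_i$ in (1) by $u\to a_i$ changes no m-separation and makes $G$ a polytree. So a search over MAGs can be trapped even when the data have no latent confounder. Since Theorem 1 allows several simultaneous deletions, it also traps searches that alternate legitimate mark changes with pruning, as in [1].

### 4.2 Larger moves and uphill steps

One might hope to restore consistency by allowing more moves, such as changing the collider status of a triple [4]. We consider a broad class of moves.

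**Definition 2 ($r$-edit).** A MAG $K$ is an *$r$-edit* of a MAG $J$ if there is a set $F$ of at most $r$ vertex pairs such that:

1. every pair outside $F$ is adjacent in both graphs or in neither;
2. every unshielded triple with none of its three pairs in $F$ is a collider in both graphs or in neither.

This relation depends only on $\mathcal M(J)$ and $\mathcal M(K)$. It covers moving to any equivalent graph and then adding, deleting or reorienting $r$ edges. It also covers moving to any larger or smaller MAG model whose edge count differs by at most $r$. Both facts follow from Lemma 1(d) in Appendix A.

We enlarge the core as follows. Let all six classes have size $m$. Call $\{U_i,D_i\}$ and $\{C_i,D_{i'}\}$ the *matched pairs* of classes. For each matched pair, taken in either order $(X,Y)$, and each $x\in X$, add a *sentinel* $\sigma(x,Y)$ to both $G$ and $H$, with edges

$$x\leftrightarrow\sigma(x,Y),\qquad y\to\sigma(x,Y)\quad(y\in Y).$$

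**Theorem 2.** *Let $r\ge1$ and $m=4r+4$. The enlarged graphs are MAGs on $p=56r+59$ vertices with $G\le H$ and $s_H>2s_G$. Let $H=H_0,H_1,H_2,\dots$ be any sequence of I-maps of $G$ in which each is an $r$-edit of its predecessor and $s_{H_t}\le s_H+r$. Then every $H_t$ contains the entire skeleton of $H$.*

The sentinels exploit maximality. Repairing a few of the wrong ancestral relations in $H$ would force additional edges between sentinels.

## 5 Greedy structure learning over partial orders

Theorem 2 suggests using a score that does not charge for edges forced by maximality.

**Parameterization.** Let $\pi$ be a partial order on the vertices, and let ${\downarrow}x=\{z:z\le_\pi x\}$. An *elementary move* adds or removes one relation $x<y$, provided the result is again a partial order.

**Score function.** Let the data $X_1,\dots,X_p$ be faithful to a MAG $G$. Put $S_\pi(x,y)=({\downarrow}x\cup{\downarrow}y)\setminus\{x,y\}$ and

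$$E(\pi)=\bigl\{\{x,y\}: X_x\text{ and }X_y\text{ are dependent given }X_{S_\pi(x,y)}\bigr\}.\tag{4}$$

The score is $|E(\pi)|$. For positive binary data, write the margin on ${\downarrow}x\cup{\downarrow}y$ in multivariate Bernoulli form [5]. Then $\{x,y\}\in E(\pi)$ exactly when some interaction coefficient involving both $x$ and $y$ is nonzero. For a total order, this is the edge criterion of [6].

**Theorem 3.** *Let the data be faithful to a MAG $G$, and let $\pi_G$ be its ancestor order.*

*(a) Every $E(\pi)$ contains the skeleton of $G$, with equality for $\pi=\pi_G$. Whenever equality holds, $E(\pi)$ and the sets $S_\pi(x,y)$ determine $\mathcal M(G)$.*

*(b) From every partial order $\pi_0$, there is a sequence of $N\le\frac32p(p-1)$ elementary moves ending at $\pi_N=\pi_G$ such that*

$$E(\pi_0)\supseteq E(\pi_1)\supseteq\cdots\supseteq E(\pi_N).$$

**Recovering $\mathcal M(G)$.** Given $n$ independent samples, let $\widehat E(\pi)$ contain the pairs whose empirical conditional mutual information given $S_\pi(x,y)$ exceeds $\tau_n$. Start from any partial order.

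- Explore the orders reachable by elementary moves that leave $\widehat E$ unchanged.
- If one of them admits a move that makes $\widehat E$ a proper subset, take that move and repeat.
- Otherwise stop, and apply the FCI orientation rules [24] to the skeleton $\widehat E(\pi)$ with separating sets $S_\pi(x,y)$.

**Corollary 1.** *Fix a strictly positive binary distribution faithful to a MAG $G$. If $\tau_n\to0$ and $n\tau_n\to\infty$, then with probability tending to one the procedure returns $\mathcal M(G)$, simultaneously for all initializations and all choices of improving moves.*

**Remark 2.** This is a consistency guarantee and gives no polynomial bound on running time. The path in Theorem 3 is short, but finding it may require exploring exponentially many orders of equal score.

## 6 Conclusion

The property that makes greedy search consistent for DAGs does not extend to maximal ancestral graphs (Theorem 1), and no neighborhood of bounded edit size restores it (Theorem 2). Sparsity can still be optimized locally under latent confounding, by searching over partial orders and counting only dependent pairs (Theorem 3).

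Our results are theoretical, and we have not evaluated the procedure empirically. Two questions remain: whether its plateaus can be crossed efficiently for sparse graphs, and whether (4) has a useful differentiable relaxation that is also free of traps.

## A Preliminary Technical Results

An *inducing path* between $x$ and $y$ is a path whose interior vertices are all colliders and all lie in $\mathrm{An}(x,y)$. A path $(x,q_1,\dots,q_k,z,y)$ with $k\ge1$ is *discriminating* if $x,y$ are nonadjacent and each $q_j$ is both a collider on it and a parent of $y$.

The first lemma collects the published graphical results that we use.

**Lemma 1.**

*(a) [18, Theorem 4.2] In an ancestral graph, nonadjacent vertices $x,y$ are m-separated by some set if and only if they are m-separated by $\mathrm{An}(x,y)\setminus\{x,y\}$, if and only if no inducing path joins them.*

*(b) [18, Section 3] Let $x,y\in A$. They are m-connected given $A\setminus\{x,y\}$ if and only if some path between them has its non-colliders outside $A$ and its colliders in $\mathrm{An}(A)$. Such a path lies entirely in $\mathrm{An}(A)$.*

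*(c) [10, 19] For MAGs $G$ and $K$, we have $G\le K$ if and only if every pair $x,y$ nonadjacent in $K$ is m-separated in $G$ by $\mathrm{An}_K(x,y)\setminus\{x,y\}$.*

*(d) [16, 21] Two MAGs are Markov equivalent if and only if they have the same skeleton, the same unshielded colliders, and the same collider status of $z$ on every path that is discriminating in both. On an unshielded triple $(x,z,y)$ or a discriminating path, $z$ belongs to every set separating $x$ and $y$ if it is a non-collider, and to none if it is a collider.*

Part (c) is the equivalence of the pairwise and global Markov properties for compositional graphoids, applied to the m-separations of $G$.

**Lemma 2.** *In an ancestral graph, an inducing path between nonadjacent $x$ and $y$ consists of bidirected edges. Moreover, $x$ has a spouse that is a proper ancestor of $y$, and conversely.*

In the next two lemmas, $(G,H)$ is the pair from Section 4, with or without sentinels.

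**Lemma 3.** *$G$ and $H$ are MAGs, and $G\le H$.*

Let $K$ be an I-map of $G$. A vertex is *tight* if all of its neighbors in $K$ are also its neighbors in $H$. For a set $L$ of leaves, consider the condition

$$a_i\notin\mathrm{An}_K\bigl(L\cap(U_i\cup C_i\cup D_{i'})\bigr),\qquad b\notin\mathrm{An}_K\bigl(L\cap(U_i\cup D_i)\bigr),\qquad i=1,2.\tag{5}$$

**Lemma 4.** *Suppose that $L$ satisfies (5) and contains a tight vertex from each of the six classes. Then:*

*(a) $a_i\in\mathrm{An}_K(d)$ for all $d\in L\cap D_i$, and $b\in\mathrm{An}_K(c)$ for all $c\in L\cap C_i$;*

*(b) $a_i\leftrightarrow b$ is an edge of $K$;*

*(c) any two vertices of $L\cup\{a_1,a_2,b\}$ that are adjacent in $H$ are adjacent in $K$.*

## B Proofs

### B.1 Proof of Lemma 2

Let $z$ and $z'$ be the first and last interior vertices. The edge between $x$ and $z$ has an arrowhead at $z$, so $z\notin\mathrm{An}(x)$ and hence $z\in\mathrm{An}(y)$. Likewise, $z'\in\mathrm{An}(x)\setminus\mathrm{An}(y)$.

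If $x\to z$, then $z'\in\mathrm{An}(x)\subseteq\mathrm{An}(y)$, a contradiction. So the first edge is bidirected, and by symmetry so is the last. Every other edge joins two colliders and is therefore bidirected. ∎

### B.2 Proof of Lemma 3

Among the core vertices of $H$, each $d\in D_i$ has the single proper ancestor $a_i$, each $c\in C_i$ has proper ancestors $b$ and $a_{i'}$, and the rest have none. In both graphs, sentinels have no children, and the proper descendants of a leaf in a class $X$ are exactly the sentinels $\sigma(\cdot,X)$. Together with (1), this shows that both graphs are ancestral.

By Lemma 1(a) and (c), it remains to exclude inducing paths between nonadjacent vertices, and to check that each pair $x,y$ nonadjacent in $H$ is separated in $G$ by $\mathrm{An}_H(x,y)\setminus\{x,y\}$.

**Pairs in the core.** Sentinels are not ancestors of core vertices, so they lie on none of the relevant paths.

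We apply Lemma 2 to each graph. In the core of $G$, only vertices of $U_1\cup U_2$ have a spouse with a child, and these vertices have no proper ancestors. In $H$, every pair in (2) contains a vertex without proper ancestors, except for $(c,d)\in C_i\times D_{i'}$. There, the only proper ancestor of $d$ is $a_{i'}$, which is not a spouse of $c$. So neither graph has an inducing path between nonadjacent core vertices.

For separation, it suffices to block the unique path in the tree (1).

- For nonadjacent pairs within $U_1\cup U_2\cup\{a_1,a_2\}$, the conditioning set is empty and the path has a collider.
- For pairs in $U_i\times(D_i\cup C_{i'})$, the set contains the non-collider $a_i$.
- For pairs in $C_i\times D_{i'}$, the set contains the non-collider $b$.

**Facing sentinels.** Consider $\sigma(x,Y)$ and $\sigma(y,X)$ with $x\in X$ and $y\in Y$. By Lemma 2, an inducing path between them would contain a bidirected path from $x$ to $y$ inside $\mathrm{An}(X\cup Y)$.

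In $G$ this is impossible, since one of $x,y$ lies in $D_1\cup D_2$ and has no spouse in the core. In $H$ we have

$$\mathrm{An}_H(U_i\cup D_i)=U_i\cup D_i\cup\{a_i\},\qquad \mathrm{An}_H(C_i\cup D_{i'})=C_i\cup D_{i'}\cup\{b,a_{i'}\}.$$

No bidirected edge leaves $D_i$ within the first set, and none leaves $C_i$ within the second. So it is impossible in $H$ too.

The conditioning set for this pair is $\mathrm{An}_H(X\cup Y)$. By Lemma 1(b), a connecting path in $G$ contains no third sentinel. It cannot leave either endpoint through a parent, since that parent would be a conditioned non-collider. It therefore contains the tree path from $x$ to $y$, which is blocked at $a_i$ in the first case and at $b$ in the second.

**Other pairs containing a sentinel.** Any remaining nonadjacent pair can be written as $\sigma=\sigma(x,Y)$ and $w$, where $w$ is not a descendant of $x$. Since $x$ is the only spouse of $\sigma$, Lemma 2 excludes an inducing path in either graph.

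Put $A=\mathrm{An}_H(\sigma,w)$. The leaf $x$ has the same descendants in both graphs, so $x\notin\mathrm{An}_G(A)$. A path in $G$ leaving $\sigma$ through $x$ is thus blocked, by Lemma 1(b). A path leaving through a parent is blocked at that parent. ∎

### B.3 Proof of Lemma 4

Ancestors are taken in $K$. We use the following consequence of Lemma 1(c).

> (∗) If $x,y$ are nonadjacent in $K$, then every path between them in $G$ has a non-collider in $\mathrm{An}(x,y)$ or a collider outside $\mathrm{An}(x,y)$.

In particular, $K$ contains the skeleton of $G$. All leaves below belong to $L$.

**(a)** Let $d\in D_i$ and choose a tight $u\in U_i$. They are nonadjacent, so (∗) applies to $u\leftrightarrow a_i\to b\to d$. By (5), $b\notin\mathrm{An}(u,d)$ and $a_i\notin\mathrm{An}(u)$. Hence $a_i\in\mathrm{An}(d)$.

Let $c\in C_i$ and choose a tight $d\in D_{i'}$. Apply (∗) to $c\leftarrow a_i\to b\to d$. By (5), $a_i\notin\mathrm{An}(c,d)$ and $b\notin\mathrm{An}(d)$. Hence $b\in\mathrm{An}(c)$.

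**(b)** The vertices $a_i$ and $b$ are adjacent. By (a), the edge $b\to a_i$ would make $b$ an ancestor of a leaf in $D_i$, and $a_i\to b$ would make $a_i$ an ancestor of a leaf in $C_i$. Both contradict (5).

**(c)** First consider an adjacent pair of $H$ outside the three families

$$\{a_{i'}\}\times C_i,\qquad C_i\times D_i,\qquad C_1\times C_2.\tag{6}$$

By (1) and (2), its tree path has no collider. If $a_i$ is interior to that path, both endpoints lie in $\{b\}\cup U_i\cup C_i\cup D_{i'}$. If $b$ is interior, both endpoints lie in $\{a_1,a_2\}\cup U_1\cup U_2\cup D_1\cup D_2$. By (5) and (b), no interior vertex is an ancestor of an endpoint. So the pair is adjacent in $K$, by (∗). In particular, $b$ is adjacent to every $u\in L\cap(U_1\cup U_2)$.

Next let $c\in C_i$, and choose a tight $u\in U_{i'}$, which is nonadjacent to $c$. The path $(c,a_i,b,u)$ in $K$ has colliders at $a_i$ and $b$, and $b\in\mathrm{An}(c)$. It cannot be inducing, so $a_i\notin\mathrm{An}(c,u)$. Applying (∗) to

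$$u\leftrightarrow a_{i'}\to b\leftarrow a_i\to c$$

gives $a_{i'}\in\mathrm{An}(c,u)$. By (5), it follows that

$$a_{i'}\in\mathrm{An}(c).\tag{7}$$

We can now treat the families in (6).

- By (7) and (5), $a_i\notin\mathrm{An}(a_{i'},c)$. Since $b\in\mathrm{An}(c)$, applying (∗) to $a_{i'}\to b\leftarrow a_i\to c$ shows that $a_{i'}$ and $c$ are adjacent.
- For $c\in C_i$ and $d\in D_i$, the path $(c,a_i,b,d)$ is inducing in $K$, by (5), (a) and (b).
- For $c_1\in C_1$ and $c_2\in C_2$, the path $(c_1,a_1,b,a_2,c_2)$ is inducing in $K$, by (5), (a), (b) and (7).

In the last two cases, maximality of $K$ makes the endpoints adjacent. ∎

### B.4 Proof of Theorem 1

Lemma 3 shows that $G$ and $H$ are MAGs with $G\le H$. The tree $G$ has 10 edges. The list (2) contains $6+1+12+2=21$ of the 55 pairs, so $s_H=34$.

The following are unshielded colliders of $H$:

$$\begin{aligned}
&(u,a_i,\tilde u) &&\text{for distinct }u,\tilde u\in U_i,\\
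&(c,a_i,d) &&\text{for }c\in C_i,\ d\in D_{i'},\\
&(u,b,d) &&\text{for }u\in U_i,\ d\in D_i.
\end{aligned}\tag{8}$$

By Lemma 1(d), they are colliders in every $H'\in\mathcal M(H)$. Hence $H'$ satisfies (5), with $L$ the set of all leaves.

Suppose that a MAG $K$ with $G\le K$ is obtained from $H'$ by deleting edges. Deletion creates no ancestral relations, so $K$ satisfies (5), and every vertex is tight. By Lemma 4(c), $K$ has all the adjacencies of $H$. Thus no edge was deleted.

Finally, a sequence as in Conjecture 1 must contain an edge addition, since $s_G<s_H$. Its last addition would turn an I-map of $G$ into a member of $\mathcal M(H)$, which we have just excluded. ∎

### B.5 Proof of Theorem 2

There are $6m+3$ core vertices and $8m$ sentinels, so $p=14m+3=56r+59$. The cores of $G$ and $H$ have $6m+2$ and $10m^2+14m+2$ edges, and the sentinels add $8m(m+1)$ to each. Hence $s_H-2s_G=2m^2-6m-2>0$. Lemma 3 shows that both graphs are MAGs and that $G\le H$.

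Call an I-map of $G$ *locked* if it contains the skeleton of $H$ and satisfies (5) for the set of all leaves. The graph $H$ is locked. Let $J$ be locked with $s_J\le s_H+r$, and let $K$ be an I-map of $G$ that is an $r$-edit of $J$, witnessed by $F$. By induction, it suffices to show that $K$ is locked. Ancestors below are taken in $K$.

**Step 1: Some leaves are unaffected.** Call a vertex *clean* if it belongs to no pair of $F$ and to no adjacent pair of $J$ that is nonadjacent in $H$. At most $4r$ vertices are not clean. A clean vertex has the same neighbors in $H$, $J$ and $K$.

Call a leaf $x$ *good* if $x$ and all sentinels $\sigma(x,\cdot)$ are clean. Each vertex that is not clean spoils at most one leaf. So every class has at least $m-4r=4$ good leaves.

The triples (8) formed with good leaves are unshielded colliders of $J$, and none of their pairs lies in $F$. They are therefore colliders in $K$. Thus (5) holds for the set of good leaves, and Lemma 4 applies to this set.

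**Step 2: $a_i$ is not an ancestor of $U_i$.** Given any $u\in U_i$, choose a good $\tilde u\in U_i\setminus\{u\}$. They are nonadjacent in $K$. Applying (∗) to $u\leftrightarrow a_i\leftrightarrow\tilde u$ gives $a_i\notin\mathrm{An}(u)$.

**Step 3: The rest of (5) holds for all leaves.** Let $(X,Y,z)$ be $(U_i,D_i,b)$ or $(C_i,D_{i'},a_i)$. Suppose for contradiction that $z\in\mathrm{An}(w)$ for some $w\in X\cup Y$. For good $x\in X$ and $y\in Y$, consider

$$\bigl(\sigma(x,Y),\ x,\ a_i,\ b,\ y,\ \sigma(y,X)\bigr).\tag{9}$$

This is a path in $G$, hence in $K$, and its endpoints are nonadjacent in $K$.

All four interior vertices are colliders in $K$. For $a_i$ and $b$, this follows from Step 1 and Lemma 4(b). The vertex $x$ is a collider in $G$ between $\sigma(x,Y)$ and $a_i$, which are nonadjacent in $K$. By (∗), it is an ancestor of neither, so it is a collider in $K$. The same argument applies to $y$, between $b$ and $\sigma(y,X)$.

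We now choose $x$ and $y$ so that (9) is inducing. Fix four good leaves in each of $X$ and $Y$. Any $v\in Y$ is an ancestor of $\sigma(x,Y)$ for all but at most one of the four choices of $x$. Indeed, two such sentinels are nonadjacent in $K$, and (∗) applies to the path $\sigma(x,Y)\leftarrow v\to\sigma(\tilde x,Y)$ of $G$. The same holds with $X$ and $Y$ exchanged.

Consequently, each of the following conditions fails for at most four of the sixteen pairs $(x,y)$:

- $y$ is an ancestor of $\sigma(x,Y)$;
- $x$ is an ancestor of $\sigma(y,X)$;
- $w$ is an ancestor of one of these two sentinels.

Choose a pair satisfying all three. Then $x$, $y$ and $z$ are ancestors of the endpoints of (9). The remaining interior vertex is $a_i$ in the first case and $b$ in the second. By Lemma 4(a), it is an ancestor of $y$ or of $x$, respectively. So (9) is inducing, contradicting the maximality of $K$.

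**Step 4: No adjacency is lost.** Condition (5) now holds for all leaves, and good leaves are tight. By Lemma 4(c), $K$ has every core adjacency of $H$. The adjacencies of $H$ involving sentinels are present in $G$, hence in $K$. Therefore $K$ is locked. ∎

### B.6 Proof of Theorem 3

Here $G$ is an arbitrary MAG, and ancestors are taken in $G$.

**(a)** Adjacent vertices cannot be separated, so every $E(\pi)$ contains the skeleton. Equality for $\pi_G$ is Lemma 1(a).

If equality holds for $\pi$, then $S_\pi(x,y)$ separates each nonadjacent pair in $G$. By Lemma 1(d), any MAG with this skeleton and these separating sets agrees with $G$ on unshielded colliders and on common discriminating paths. It therefore belongs to $\mathcal M(G)$.

**(b)** For $x,y\in A$, say that they are *separated within $A$* if they are m-separated by $A\setminus\{x,y\}$. This property survives two operations.

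- **Insertion:** adding a vertex $z\in\mathrm{An}(A)$ to $A$. The set $\mathrm{An}(A)$ is unchanged, so a path satisfying the criterion of Lemma 1(b) for $A\cup\{z\}$ also satisfies it for $A$.
- **Removal:** deleting a vertex $z\ne x,y$ with $z\notin\mathrm{An}(A\setminus\{z\})$. A path satisfying the criterion for $A\setminus\{z\}$ avoids $z$, so it also satisfies it for $A$.

We construct moves that change each set ${\downarrow}x\cup{\downarrow}y$ only by these operations. No pair can then enter $E(\pi)$.

We maintain a set $T$ of processed vertices, initially empty, with the following invariants for the current order:

- **(I1)** If $t\in T$, then ${\downarrow}t\subseteq T$.
- **(I2)** If $t\in T$, then ${\downarrow}t\subseteq\mathrm{An}(t)$.
- **(I3)** If $t\in T$ and $t\in\mathrm{An}(x)$ for any vertex $x$, then $t\le x$.

In each round, choose a minimal vertex $v$ outside $T$, so that ${\downarrow}v\subseteq T\cup\{v\}$. The round has two phases.

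*Phase 1: Remove false ancestors of $v$.* While some $t<v$ is not in $\mathrm{An}(v)$, choose a maximal such $t$ and remove the relation $t<v$.

No vertex $s$ satisfies $t<s<v$. Otherwise $s\in T$, maximality gives $s\in\mathrm{An}(v)$, and (I2) gives $t\in\mathrm{An}(s)$, a contradiction. Hence the result is a partial order. The invariants are preserved, (I3) because $t\notin\mathrm{An}(v)$.

Only ${\downarrow}v$ changes, and it loses only $t$. Suppose that a set ${\downarrow}v\cup{\downarrow}y$ loses $t$. The new set is downward closed and omits $t$, so by (I3), $t$ is not an ancestor of any of its members. The change is therefore a removal.

At the end of this phase,

$${\downarrow}v\setminus\{v\}\subseteq T\cap\mathrm{An}(v).\tag{10}$$

*Phase 2: Place $v$ below its descendants.* While some $x$ satisfies $v\not\le x$ and $v\in\mathrm{An}({\downarrow}x)$, choose a maximal such $x$ and add the relation $v<x$. The result is a partial order, for three reasons.

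- We do not have $x<v$. Otherwise (10) would make every member of ${\downarrow}x$ a proper ancestor of $v$, and $G$ would have a directed cycle.
- Every $y>x$ satisfies $v\in\mathrm{An}({\downarrow}y)$, so it already lies above $v$, by the choice of $x$.
- Every $t<v$ already lies below $x$. By (10), $t\in T$ and $t\in\mathrm{An}(z)$ for some $z\le x$. Then (I3) gives $t\le z\le x$.

Only ${\downarrow}x$ changes, and it gains only $v\in\mathrm{An}({\downarrow}x)$. Every resulting change is therefore an insertion.

Both (10) and (I3) persist during this phase. So does (I2): if $x\in T$ gains $v$, then $v\in\mathrm{An}({\downarrow}x)=\mathrm{An}(x)$.

*Completing the round.* Add $v$ to $T$. Invariants (I1) and (I2) hold for $v$ by (10). They hold for the earlier members of $T$, whose down-sets gained at most $v$. Invariant (I3) holds for $v$ because Phase 2 has terminated.

After $p$ rounds, (I2) and (I3) say that the order is $\pi_G$. A round beginning with $|T|=k$ uses at most $k$ moves in Phase 1 and $p-1$ in Phase 2. The total is at most $\frac32p(p-1)$. ∎

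### B.7 Proof of Corollary 1

There are finitely many triples $(x,y,S)$. If $X_x$ and $X_y$ are dependent given $X_S$, their empirical conditional mutual information $\widehat I$ converges in probability to a positive constant. If they are independent, $2n\widehat I$ is the likelihood-ratio statistic for that hypothesis, and by positivity it has a chi-squared limit [8]. The conditions on $\tau_n$ therefore imply that, with probability tending to one, $\widehat E(\pi)=E(\pi)$ for every $\pi$.

Work on this event. If $E(\pi)$ is not the skeleton of $G$, the sequence in Theorem 3(b) contains a first strict decrease. All earlier moves leave $E$ unchanged, so the procedure finds an improvement. It therefore stops after at most $\binom p2$ improvements, with the true skeleton and a valid separating set for each nonadjacent pair. From these inputs, the orientation rules of [24] return the representation of $\mathcal M(G)$. ∎
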